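# SUCCESSIVE LINEAR-QUADRATIC PROGRAMMING FOR STRONGLY CONVEX MINIMAX PROBLEMS: CONVERGENCE AND IDENTIFICATION BOUNDS INDEPENDENT OF DEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A successive linear-quadratic programming algorithm is given for minimizing the maximum of $m$ smooth, strongly convex functions. In exact arithmetic it reduces a given bound on the error by a factor $\epsilon$ using $O(m^2(\log\log(1/\epsilon))^2)$ linear programs and equality-constrained quadratic programs. The constant is absolute, so it involves neither the conditioning of the active gradients nor a strict complementarity margin. The starting point must lie within an explicit distance of the solution, which depends only on the dimensions and on curvature bounds and is infinite for quadratic functions. For rational polynomial data, the optimal active set is found exactly after polynomially many subproblems. Granted a strongly polynomial algorithm for linear programming, exact identification for strictly convex quadratics is shown to be polynomial-time equivalent to testing the sign of an arithmetic circuit.

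## 1. Introduction.

This paper asks how many linear programs (LPs) and equality-constrained quadratic programs (EQPs) are needed to solve a nonlinear problem accurately and to find its active set. We treat the problem

$$\text{(1.1)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad \phi(x)=\max_{1\le i\le m}F_i(x),$$

where $m\ge2$ and each $F_i$ is strongly convex, with a Lipschitz continuous Hessian, near the minimizer $x_*$. The main example comes from the nonlinear program

$$\text{(1.2)}\qquad \text{minimize } f(x)\quad\text{subject to } c_i(x)\le0,\quad i=1,\dots,m-1,$$

in which an equation counts as two inequalities. Its $\ell_\infty$ exact penalty function has the form (1.1), with $F_m=f$ and $F_i=f+\sigma c_i$.

Successive linear-quadratic programming (SLQP) methods [7, 14] predict the active set by linear programming and then take an EQP step. Byrd, Gould, Nocedal, and Waltz [8] proved global convergence for a class of such methods. They left open the rate of convergence and the finite identification of the active constraints.

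Asymptotic answers are known for related methods. They start to apply once the error is small relative to quantities such as the least positive slack, the least positive multiplier, or the least nonzero singular value of the active gradients. These can be arbitrarily small for problems of fixed size and curvature. Newton's method for a single strongly convex function has no such waiting time, since curvature bounds alone determine its region of fast convergence. We show that LPs and EQPs can remove the waiting time for (1.1) as well.

* *Rate* (Theorem 3.6). From a neighborhood determined by the dimensions and curvature bounds, our algorithm reduces the error bound by the factor $2^{-2^K}$ in at most $100m^2(K+2)^2$ iterations. For quadratic $F_i$ the neighborhood is all of $\mathbb R^n$.
* *Identification* (Theorem 4.2). If, in addition, the $F_i$ are polynomials of degree at most $p$ and the data have $L$ bits, then $O(m^2(n\log p+\log L)^2)$ iterations give the exact active set, weakly active indices included.
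* *Complexity* (Theorem 4.3). For strictly convex quadratics, exact identification is at least as hard as PosSLP, the problem of testing the sign of an integer given by an arithmetic circuit. If linear programming is strongly polynomial, the two problems are equivalent.

The first two results cover convex programs (1.2) with a strongly convex objective and a known bound on one multiplier vector. They also apply locally to nonconvex programs under the strong second-order sufficient condition, given a multiplier estimate and a convexifying term.

The algorithm is a new member of the SLQP family, and we make no claim about the radius rules of [7, 8]. It differs from those methods in two ways. Its piecewise linear models carry curvature. Its working set is read from the speed at which the range of each slack contracts, rather than from the constraints active in a single LP.

The rest of this section reviews earlier work. Section 2 states the algorithm, and section 3 proves the rate. Section 4 treats nonlinear programs and exact identification, and section 5 lists what remains open.

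### 1.1. Existing rate and identification results.

Fletcher and Sainz de la Maza [14] obtained identification and fast local convergence for their SLQP method at nondegenerate solutions. Oberlin and Wright [20] determined ranges of radii for which a trust-region LP identifies the active set. Facchinei, Fischer, and Kanzow [13] showed how error bounds give identification without strict complementarity.

Stabilized and rank-detecting Newton methods [18, 25, 26] converge superlinearly without linear independence; see Hang and Sarabi [17] for a recent treatment of composite problems. Their analyses rest on a primal-dual error bound, whose constant or domain deteriorates as the problem approaches a more degenerate one. Methods with quadratically constrained subproblems [4, 15] also tolerate degeneracy, but for quadratic $F_i$ their subproblem is (1.1) itself.

For convex quadratic constraints, the best bounds we know that ignore degeneracy and are polynomial in both dimensions are proportional to $\log(1/\epsilon)$, as for interior-point methods [19]. Ye [27] obtained a doubly logarithmic bound for one ball constraint. Exact polynomial algorithms exist for a fixed number of quadratic constraints [16], and strongly polynomial ones for structured quadratic programs with linear constraints [10, 24]. Here the number of nonlinear constraints is unrestricted.

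### 1.2. Sources of the construction.

Piecewise linear models of curvature were used for working-set prediction in [9]. Ours is a version for the parabola of the folding construction of Ben-Tal and Nemirovski [6]. The slack ranges are nonlinear analogues of the max central path of [2], and comparing successive ranges resembles the Tapia indicators [11]. The EQP is a weighted form of Wright's stabilized subproblem [25]. Taking long steps between a few critical scales goes back to Vavasis and Ye [23].

The passage from doubly exponential accuracy to exact decisions follows [3, 12, 22]. Our hardness proof shrinks the values in a circuit, as in [1]. The corresponding hardness of semidefinite programming is due to Tarasov and Vyalyi [21].

## 2. An SLQP algorithm.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $\Sigma=\{\lambda\ge0:e^T\lambda=1\}$. The Jacobian of $F=(F_1,\dots,F_m)$ is $J$. The functions are scaled so that their Hessians have eigenvalues in $[1,\kappa]$ near $x_*$, and we set

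$$\Gamma=32\,mn^2\kappa^2 .$$

To build the piecewise linear model, define planar polyhedra by

$$E_0(r)=\{(y,t):|y|\le r,\ t\ge0\},$$

$$E_j(r)=\{(y,\ t'+ry'+r^2/4):(y',t')\in E_{j-1}(r/2),\ |y|\le y'+r/2\}.$$

Given a center $z$ and a number $\Delta>0$, take $r=2n\Gamma\Delta$ and $j=\lceil2\log_2\Gamma\rceil$, and let $\psi(y)=\min\{t:(y,t)\in E_j(r)\}$. Symmetric elimination with diagonal pivoting gives

$$\nabla^2F_i(z)=\sum_{l=1}^n\omega_{il}\,g_{il}g_{il}^T,\qquad 0<\omega_{il}\le\kappa,\qquad\|g_{il}\|_\infty\le1 .$$

The *model at* $(z,\Delta)$ consists of the trust region $X=\{y:\|y-z\|_\infty\le2\Gamma\Delta\}$ and the convex functions

$$\text{(2.1)}\qquad \ell_i(y)=F_i(z)+\nabla F_i(z)^T(y-z)+\frac12\sum_l\omega_{il}\,\psi\big(g_{il}^T(y-z)\big)-\frac{\Delta^2}{16}.$$

Put $\ell=\max_i\ell_i$. With auxiliary variables for the recursion, every model problem below is an LP with $O(mn\log\Gamma)$ variables and constraints.

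---

**ALGORITHM 2.1: SLQP ALGORITHM FOR (1.1)**

Initial data: $x_0$, $\Delta_0>0$, $\kappa$, and an integer $K\ge1$. Set $N=2^K$, $x=x_0$, and $\Delta=\Delta_0$. Stop and return $x$ as soon as $\Delta\le2^{-N}\Delta_0$.

For $k=0,1,\dots$, carry out the following *stage*.

**1. Ranges.** Set $\Delta_k=\Delta$. Form the model at $(x,\Delta_k)$, find $\ell_{\min}=\min_X\ell$, and compute for each $i$

$$\text{(2.2)}\qquad u_i^k=\max\{t-\ell_i(y):y\in X,\ \ell(y)\le t\le\ell_{\min}+\Delta_k^2\},\qquad v_i^k=2\Delta_k^2/u_i^k .$$

**2. Working set.** Let $\mathcal W_0=\{1,\dots,m\}$ and, for $k\ge1$,

$$\text{(2.3)}\qquad \mathcal W_k=\{i:\ u_i^k/\Delta_k\le u_i^{k-1}/\Delta_{k-1}\}.$$

**3. Sweeps.** Perform $m$ sweeps. In a *sweep*, $h$ runs through $1,2,4,\dots,N,N/2,\dots,2,1$, and for each entry the following *iteration* is performed ten times.

**3a.** Set $\rho=2^{-h}$ and $\Delta'=\rho\Delta$. If $h=1$, set $z=x$ and go to 3d.

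**3b. Multiplier LP.** Let $\pi_i=v_i^k$ for $i\in\mathcal W_k$, and $\pi_i=(\Delta'/\Delta_k)^2v_i^k$ otherwise. Let $\lambda^0$ minimize $\|J(x)^T\lambda\|_\infty$ subject to $\lambda\in\Sigma$ and $\lambda\le\pi$. If this LP is infeasible, the iteration fails.

**3c. EQP.** With $H=\sum_i\lambda_i^0\nabla^2F_i(x)$ and $D=\operatorname{diag}\big((\Delta'/\pi_i)^2+(\Delta/\rho)^2\big)$, solve

$$\text{(2.4)}\qquad Hd+J(x)^T\lambda=0,\qquad F(x)+J(x)d-D(\lambda-\lambda^0)=te,\qquad e^T\lambda=1$$

for $(d,\lambda,t)$. If $\|d\|>2\Gamma\Delta$, the iteration fails. Otherwise set $z=x+d$.

**3d. Trust-region LP.** Let $x^+$ minimize $\ell$ over $X$ for the model at $(z,\Delta')$. If $\|x^+-z\|_\infty\le(2\Gamma-1)\Delta'$, the iteration succeeds and $(x,\Delta)$ is replaced by $(x^+,\Delta')$. Otherwise it fails.

An iteration that fails ends at once and leaves $(x,\Delta)$ unchanged.

---

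The number $\Delta$ will always bound the error in $x$. Step 1 produces an upper bound $u_i^k$ on the $i$th optimal slack and an upper bound $v_i^k$ on its multiplier. Their product is $2\Delta_k^2$, so from one stage to the next at least one of them contracts as fast as $\Delta_k$. Step 2 predicts that this one will keep contracting. The prediction may be wrong, but only if the bound has just covered a substantial part of its remaining logarithmic distance to the true value.

The equations (2.4) are the optimality conditions of the EQP

$$\underset{d,\lambda,t}{\text{minimize}}\ \ t+\tfrac12d^THd+\tfrac12\lambda^TD\lambda\quad\text{subject to}\quad F(x)+J(x)d-D(\lambda-\lambda^0)=te .$$

They have a unique solution because $H$ and $D$ are positive definite. The first term of $D$ releases the constraints outside $\mathcal W_k$. The second restrains multiplier changes that the gradients cannot determine. Step 3 tries a fixed schedule of contraction factors, and step 3d accepts a contraction only when it can be certified.

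## 3. Convergence results for the minimax problem.

Let $\phi_*=\phi(x_*)$, $s_i^*=\phi_*-F_i(x_*)$, and $J_*=J(x_*)$. The following assumptions are in force throughout this section.

**P1.** There is a vector $\lambda^*\in\Sigma$ with $J_*^T\lambda^*=0$ and $\lambda_i^*s_i^*=0$ for all $i$.

**P2.** For some $R\in(0,\infty]$, all $x,y$ in $\mathcal B=\{x:\|x-x_*\|\le R\}$, and all $i$,

$$I\preceq\nabla^2F_i(x)\preceq\kappa I,\qquad\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le\|x-y\|/R .$$

**P3.** $\|x_0-x_*\|\le\Delta_0\le R/\Gamma^4$.

Assumption P1 holds at every local minimizer. We fix one $\lambda^*$, which need not be unique. For quadratic functions we may take $R=\infty$. By P1 and P2,

$$\text{(3.1)}\qquad \phi(y)\ge\sum_i\lambda_i^*F_i(y)\ge\phi_*+\tfrac12\|y-x_*\|^2\qquad(y\in\mathcal B).$$

We begin with the accuracy of the model.

**LEMMA 3.1.** *If $\Delta\le\Delta_0$ and $\|z-x_*\|\le3\Gamma\Delta_0$, then the model at $(z,\Delta)$ satisfies $X\subset\mathcal B$ and $0\le F_i-\ell_i\le\Delta^2/4$ on $X$.*

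*Proof.* Points of $X$ lie within $5n\Gamma\Delta_0<R$ of $x_*$. We claim that

$$\{(y,t):|y|\le r,\ t\ge y^2\}\subset E_j(r)\subset\{(y,t):|y|\le r,\ t\ge y^2-4^{-j}r^2\}.$$

This is clear for $j=0$. Both inclusions follow inductively from the identity $y'^2+ry'+r^2/4=(y'+r/2)^2$; for the first, choose $y'=|y|-r/2$. Hence $0\le y^2-\psi(y)\le4^{-j}r^2$ on $[-r,r]$.

Replacing the squares in the second-order Taylor polynomial by $\psi$ therefore lowers it on $X$ by at most $2n^3\kappa\Gamma^24^{-j}\Delta^2\le\Delta^2/8$. The Taylor remainder has absolute value at most

$$\frac{(2\sqrt n\,\Gamma\Delta)^3}{6R}\le\frac{4n^{3/2}}{3\Gamma}\Delta^2\le\frac{\Delta^2}{16}.$$

The shift in (2.1) completes the proof. □

The next lemma justifies the acceptance test.

**LEMMA 3.2.** *The inequality $\|x-x_*\|\le\Delta$ holds throughout Algorithm 2.1. An iteration that reaches step 3d with $\|z-x_*\|\le\Gamma\Delta'$ succeeds. In particular, every iteration with $h=1$ succeeds.*

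*Proof.* The inequality holds initially. Suppose it holds before an iteration that reaches step 3d. Then $\|z-x_*\|\le3\Gamma\Delta_0$, so Lemma 3.1 applies. Let $\bar x$ minimize $\phi$ over $X$. We have

$$\phi(x^+)\le\ell(x^+)+\Delta'^2/4\le\ell(\bar x)+\Delta'^2/4\le\phi(\bar x)+\Delta'^2/4,$$

and strong convexity gives $\|x^+-\bar x\|<\Delta'$.

If the test is passed, $\bar x$ is interior to $X$. It is then a local minimizer of $\phi$ in $\mathcal B$, so $\bar x=x_*$ and the inequality is preserved. If $\|z-x_*\|\le\Gamma\Delta'$, then $x_*\in X$, so $\bar x=x_*$ and $\|x^+-z\|_\infty\le(\Gamma+1)\Delta'$. Thus the test is passed. For $h=1$ we have $\|z-x_*\|\le2\Delta'$. □

To interpret step 1, define the exact ranges

$$U_i(\Delta)=\max\{t-F_i(y):y\in\mathcal B,\ \phi(y)\le t\le\phi_*+\Delta^2/2\},\qquad V_i(\Delta)=\frac{\Delta^2}{2U_i(\Delta)} .$$

**LEMMA 3.3.** *The functions $U_i$ and $V_i$ are positive and nondecreasing, and*

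$$s_i^*\le U_i(\Delta_k)\le u_i^k\le4U_i(\Delta_k),\qquad\lambda_i^*\le V_i(\Delta_k)\le v_i^k\le4V_i(\Delta_k)\le4 .$$

*Proof.* The point $(x_*,\phi_*+\Delta^2/2)$ shows that $U_i(\Delta)\ge s_i^*+\Delta^2/2$, and so $V_i\le1$. Every pair $(y,t)$ admissible for $U_i(\Delta)$ has $\sum_l\lambda_l^*(t-F_l(y))\le\Delta^2/2$ by (3.1). The terms are nonnegative, so $\lambda_i^*\le V_i(\Delta)$.

Clearly $U_i$ is nondecreasing. If $(y,t)$ is admissible for $\Delta$ and $0<\alpha\le1$, then $(1-\alpha)(x_*,\phi_*)+\alpha(y,t)$ is admissible for $\sqrt\alpha\,\Delta$. Convexity of $F_i$ gives $U_i(\sqrt\alpha\,\Delta)\ge\alpha U_i(\Delta)$, which says that $V_i$ is nondecreasing.

In step 1, Lemma 3.1 gives $\phi_*-\Delta_k^2/4\le\ell_{\min}\le\phi_*$. A pair admissible for $U_i(\Delta_k)$ has $\|y-x_*\|\le\Delta_k$ and is therefore feasible in (2.2). Hence $U_i(\Delta_k)\le u_i^k$. Conversely, if $(y,t)$ is feasible in (2.2), then $(y,t+\Delta_k^2/4)$ is admissible for $U_i(2\Delta_k)$, with value at least $t-\ell_i(y)$. Hence $u_i^k\le U_i(2\Delta_k)\le4U_i(\Delta_k)$. The bounds on $v_i^k$ follow. □

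We now fix a stage $k$ and drop the superscripts on $u$ and $v$. The error in its prediction is measured by

$$\text{(3.2)}\qquad \theta_k=\max\Big\{\max_{i\in\mathcal W_k}\frac{s_i^*}{u_i},\ \max_{i\notin\mathcal W_k}\frac{\lambda_i^*}{v_i}\Big\}\in[0,1].$$

Even with a good prediction, nearly dependent gradients can spoil the EQP step. To locate the scales at which this may happen, equip the subspace $\{w:e^Tw=0\}$ with the norm $\|w\|_v^2=\sum_i(w_i/v_i)^2$. On it consider the quadratic forms

$$Q_\tau(w)=\frac{\|J_*^Tw\|^2}{\tau^2}+\Big(\frac{\Delta_k}{\tau}\Big)^4\sum_{i\notin\mathcal W_k}\Big(\frac{w_i}{v_i}\Big)^2,\qquad\tau>0 .$$

Let $\beta_1(\tau)\le\dots\le\beta_{m-1}(\tau)$ be the eigenvalues of $Q_\tau$ relative to $\|\cdot\|_v$. The kernel of $Q_\tau$ does not depend on $\tau$, and the Courant–Fischer theorem gives

$$\text{(3.3)}\qquad \beta_l(\tau')\ge(\tau/\tau')^2\beta_l(\tau)\qquad\text{for }\tau'\le\tau .$$

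By continuity, each $\beta_l$ either vanishes identically or equals $1$ at exactly one point.

**DEFINITION 3.1.** *A critical radius of stage $k$ is a number $\tau$ such that $\beta_l(\tau)=1$ for some $l$.*

A stage thus has at most $m-1$ critical radii. The central estimate says that the EQP step is accurate away from them.

**LEMMA 3.4.** *An iteration of stage $k$ with $h\ge2$ succeeds if $\theta_k\le(\Delta'/\Delta_k)^2$, $\Delta/\rho^2\le\Delta_k$, and the open interval $(\Delta',\Delta/\rho^2)$ contains no critical radius.*

*Proof.* Write $J=J(x)$ and $d_*=x_*-x$. The first hypothesis, Lemma 3.3, and $u_iv_i=2\Delta_k^2$ give

$$\text{(3.4)}\qquad \lambda_i^*\le\pi_i\le v_i,\qquad s_i^*\pi_i\le2\Delta'^2\qquad\text{for all }i .$$

Thus $\lambda^*$ is feasible in step 3b. Since $\|J^T\lambda^*\|\le\kappa\Delta$, we obtain $\|J^T\lambda^0\|\le\sqrt n\,\kappa\Delta$. The vector $w=\lambda^0-\lambda^*$ therefore satisfies

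$$e^Tw=0,\qquad|w_i|\le\pi_i,\qquad\|J_*^Tw\|=\|J_*^T\lambda^0\|\le2\sqrt n\,\kappa\Delta .$$

It follows that $\|w\|_v^2\le m$ and $Q_{\Delta'}(w)\le4n\kappa^2/\rho^2+m\le5mn\kappa^2/\rho^2$.

By (3.3) and the third hypothesis, every eigenvalue of $Q_{\Delta'}$ is at most $1$ or at least $\rho^{-6}$. Split $w=w^{\rm s}+w^{\rm b}$ along these two groups of eigenspaces. Then

$$Q_{\Delta'}(w^{\rm s})\le\|w^{\rm s}\|_v^2\le m,\qquad\|w^{\rm b}\|_v^2\le\rho^6Q_{\Delta'}(w)\le5mn\kappa^2\rho^4 .$$

Also $\sum_i(w_i^{\rm s}/\pi_i)^2\le\|w^{\rm s}\|_v^2+Q_{\Delta'}(w^{\rm s})\le2m$. Using $v_i\le4$ and $w^{\rm b}=w-w^{\rm s}$, we conclude that

$$\text{(3.5)}\qquad \|J_*^Tw^{\rm s}\|\le\sqrt m\,\Delta',\qquad\|w^{\rm b}\|\le12\sqrt{mn}\,\kappa\rho^2,\qquad\sum_i(w_i^{\rm b}/\pi_i)^2\le9m .$$

We compare the solution of (2.4) with $(d_*,\lambda',\phi_*)$, where

$$\lambda'=\lambda^*+w^{\rm s}=\lambda^0-w^{\rm b}.$$

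This vector satisfies $e^T\lambda'=1$, and its signs play no role. The residuals in the first two equations of (2.4) are

$$r_1=Hd_*+J^T\lambda',\qquad r_2=F(x)+Jd_*+Dw^{\rm b}-\phi_*e .$$

Set $\hat d=d_*-d$ and $\hat\lambda=\lambda'-\lambda$. Subtracting (2.4) and using $e^T\hat\lambda=0$ yields

$$\hat d^TH\hat d+\hat\lambda^TD\hat\lambda=\hat d^Tr_1-\hat\lambda^Tr_2 .$$

Since $H\succeq I$, the Cauchy–Schwarz inequality gives

$$\text{(3.6)}\qquad \|\hat d\|\le\|r_1\|+\|D^{-1/2}r_2\| .$$

For the first residual, write

$$r_1=\big(J^T\lambda^0+Hd_*-J_*^T\lambda^0\big)+J_*^Tw^{\rm s}+(J_*-J)^Tw^{\rm b}.$$

The bracket has norm at most $\Delta^2/(2R)\le\Delta'/2$, because $\Delta\le\rho^2\Delta_k\le\rho R$. The last term has norm at most $\kappa\Delta\|w^{\rm b}\|_1$. By (3.5) and $\rho\le1/4$,

$$\|r_1\|\le\big(\tfrac12+\sqrt m+3m\sqrt n\,\kappa^2\big)\Delta' .$$

For the second residual, $r_2=-s^*-\xi+Dw^{\rm b}$, where $\xi=F(x_*)-F(x)-Jd_*$ has entries in $[0,\kappa\Delta^2/2]$. From (3.4), (3.5), and the definition of $D$,

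$$\|D^{-1/2}s^*\|\le2\sqrt m\,\Delta',\qquad\|D^{-1/2}\xi\|\le\tfrac12\sqrt m\,\kappa\Delta',$$

$$\|D^{1/2}w^{\rm b}\|\le3\sqrt m\,\Delta'+(\Delta/\rho)\|w^{\rm b}\|\le\big(3\sqrt m+12\sqrt{mn}\,\kappa\big)\Delta' .$$

Substitution in (3.6) gives $\|x+d-x_*\|\le22mn\kappa^2\Delta'\le\Gamma\Delta'$. In particular $\|d\|\le2\Gamma\Delta$, so step 3d is reached and Lemma 3.2 applies. □

The algorithm does not know the critical radii. We show next that each sweep passes one of them, until the accuracy allowed by the prediction is reached. A stage is called *complete* if it ends without the algorithm stopping.

**LEMMA 3.5.** *If stage $k$ is complete, then $\Delta_{k+1}\le2^{-20}\Delta_k$ and $(\Delta_{k+1}/\Delta_k)^2\le\theta_k$.*

*Proof.* A sweep contains twenty iterations with $h=1$, which proves the first inequality.

For the second, use the variable $T=\log_2(\Delta_0/\Delta)$, which a successful iteration increases by $h$. Let $T_k$ be its value at the start of the stage, and set

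$$\bar T=\min\{N,\ T_k+\tfrac12\log_2(1/\theta_k)\},$$

with $\bar T=N$ if $\theta_k=0$. The critical radii divide $[T_k,\bar T)$ into at most $m$ intervals $[a,b)$. By Lemma 3.4, an iteration with $h\ge2$ succeeds whenever

$$\text{(3.7)}\qquad a+2h\le T\le b-h .$$

We claim that a sweep starting in $[a,b)$ ends with $T\ge b$. Suppose that $T<b$ throughout. The first ten iterations succeed, so $b-a>10$. Let $\bar h$ be the largest power of two with $5\bar h\le b-a$. Then $2\le\bar h\le N$.

On the ascending part of the sweep, $T\ge a+4h$ after the iterations at each level $h\le\bar h$. This is true for $h=1$. At a later level we start with $T\ge a+2h$. Either the first two iterations succeed, or one fails and (3.7) gives $T>b-h\ge a+4h$.

Since $b-a<10\bar h$, some iteration at level $\bar h$ fails, and then $T>b-\bar h$. Now consider the descending levels $h=\bar h/2,\dots,1$. Inductively, each begins with $T>b-2h$ and $T\ge a+2h$. One of its first two iterations must fail, and for $h\ge2$ this gives $T>b-h$. At $h=1$ failure is impossible, which proves the claim.

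After $m$ sweeps we therefore have $T\ge\bar T$. A complete stage ends with $T<N$, so $\bar T<N$ and the second inequality follows. □

It remains to count the stages.

**THEOREM 3.6.** *Suppose that P1–P3 hold. Then Algorithm 2.1 stops after at most $5m(K+2)$ stages and $100m^2(K+2)^2$ iterations, and its output satisfies*

$$\|x-x_*\|\le2^{-2^K}\Delta_0 .$$

*It solves $O(m^2K^2)$ LPs, each with $O(mn\log(mn\kappa))$ variables and constraints, and $O(m^2K^2)$ linear systems of order $n+m+1$. All implied constants are absolute.*

*Proof.* For each index with $s_i^*>0$ or $\lambda_i^*>0$, define, respectively,

$$\delta_i^k=\log_2\frac{U_i(\Delta_k)}{s_i^*}\qquad\text{or}\qquad\delta_i^k=\log_2\frac{V_i(\Delta_k)}{\lambda_i^*}.$$

The two cases are exclusive by P1. By Lemma 3.3, $\delta_i^k$ is nonnegative and nonincreasing in $k$. Taking the product over these indices, set

$$\Phi_k=\prod_i\big(1+\min\{\delta_i^k,2N\}\big),\qquad\text{so that}\qquad1\le\Phi_k\le(4N)^m .$$

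Suppose that stages $0,\dots,q$ are complete, and let $G_k=\log_2(\Delta_k/\Delta_{k+1})$. Then $G_k\ge20$ and $\sum_{k=0}^qG_k<N$.

Fix $k$ with $1\le k\le q$. Lemma 3.5 gives $\theta_k\ge4^{-G_k}>0$. Let $i$ attain the maximum in (3.2). Then $\delta_i^k$ is defined, and Lemma 3.3 gives

$$\text{(3.8)}\qquad \delta_i^k\le2G_k .$$

If $i\in\mathcal W_k$, then $s_i^*>0$ and $u_i^k\le2^{-G_{k-1}}u_i^{k-1}$ by (2.3). If $i\notin\mathcal W_k$, then $\lambda_i^*>0$, and (2.2) and (2.3) give $v_i^k<2^{-G_{k-1}}v_i^{k-1}$. In both cases Lemma 3.3 yields

$$\text{(3.9)}\qquad \delta_i^{k-1}\ge\delta_i^k+G_{k-1}-2 .$$

By (3.8), the right side of (3.9) is below $2N$. No factor of $\Phi_k$ increases with $k$, so

$$\frac{\Phi_{k-1}}{\Phi_k}\ge1+\frac{G_{k-1}-2}{1+2G_k}\ge1+\frac25\,\frac{G_{k-1}}{G_k}\ge\frac54\Big(\frac{G_{k-1}}{G_k}\Big)^{1/2}.$$

The last step uses $1+y\ge2\sqrt y$. Multiplying over $k=1,\dots,q$ gives

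$$(4N)^m\ge(5/4)^q(G_0/G_q)^{1/2}\ge(5/4)^qN^{-1/2}.$$

Since $N=2^K$ and $m\ge2$, we obtain $q\le4m(K+2)$. Thus at most $4m(K+2)+2\le5m(K+2)$ stages are begun.

Each stage solves $m+1$ LPs in step 1 and performs at most $10m(2K+1)$ iterations. Each iteration solves at most two LPs and one system (2.4). The error bound follows from Lemma 3.2 and the stopping test. □

The gradients $\nabla F_i(x_*)$, the slacks, and the multipliers appear neither in these counts nor in the size of the starting neighborhood.

## 4. Nonlinear programming and exact identification.

We first translate Theorem 3.6 to problem (1.2), and then use it to determine active sets.

### 4.1. Penalty functions.

Let $f$ and the $c_i$ have locally Lipschitz Hessians, and let $(x_*,\mu^*)$ be a KKT pair of (1.2). In both cases below we set $F_i=F_m+\sigma c_i$ for $i<m$.

(i) *Convex case.* Suppose that $\nabla^2f\succeq I$ and that the $c_i$ are convex. Take $F_m=f$ and any $\sigma>\|\mu^*\|_1$.

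(ii) *Nonconvex case.* Suppose we are given a set $\mathcal S$ of constraints active at $x_*$ and a number $a\ge0$ such that, at $x_*$,

$$\text{(4.1)}\qquad \nabla^2f+\sum_i\mu_i^*\nabla^2c_i+a\sum_{i\in\mathcal S}\nabla c_i\nabla c_i^T\succeq3I .$$

Choose $\sigma>0$ with $2\sigma\|\nabla^2c_i(x_*)\|\le1$ for all $i$. Suppose we also have an estimate $\mu^0$ with $\|\mu^0-\mu^*\|_\infty\le\sigma/(2m)$. Take

$$\mu_i^-=\max\{\mu_i^0-\sigma/(2m),0\},\qquad F_m=f+\sum_i\mu_i^-c_i+\frac a2\sum_{i\in\mathcal S}c_i^2 .$$

Under the strong second-order sufficient condition at $\mu^*$, inequality (4.1) holds after scaling $f$, with $a$ large and $\mathcal S$ consisting of the equations and the constraints with $\mu_i^*>0$. Any smaller set for which (4.1) holds may be used.

**COROLLARY 4.1.** *In cases (i) and (ii), assumptions P1 and P2 hold for some $R$ and $\kappa$, and $s_i^*=-\sigma c_i(x_*)$ for $i<m$. Hence Theorem 3.6 applies from every start satisfying P3.*

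*Proof.* Put $\mu^-=0$ in case (i). In both cases $0\le\mu^-\le\mu^*$ and $\|\mu^*-\mu^-\|_1\le\sigma$. Feasibility gives $\phi_*=F_m(x_*)$, and hence the formula for $s_i^*$. The KKT conditions give P1, with $\lambda_i^*=(\mu_i^*-\mu_i^-)/\sigma$ for $i<m$ and the remaining weight on $F_m$.

In case (i), P2 is immediate. In case (ii), each $\nabla^2F_i(x_*)$ differs from the matrix in (4.1) by at most $1$ in norm, so it is at least $2I$. Choose $R$ so that $1/R$ is a Lipschitz constant for these Hessians on $\mathcal B$. They are then at least $I$ on $\mathcal B$. □

Here $R$ and $\kappa$ are controlled by $\sigma$, $a$, $m$, $\|\mu^*\|_1$, and local upper bounds on the derivatives and their Lipschitz constants. No constraint qualification is used beyond the existence of $\mu^*$.

### 4.2. Finite identification.

We need a standard consequence of quantifier elimination [5, Theorem 14.16].

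**Separation bound.** *Let a subset of $\mathbb R$ be defined by an existential formula with $q$ quantified variables. Suppose its polynomials have degree at most $p\ge2$ and integer coefficients of at most $L$ bits. Then every nonzero boundary point $y$ satisfies $\big|\log_2|y|\big|\le Lp^{Cq}$, where $C$ is an absolute constant.*

Indeed, the set is described by sign conditions on univariate integer polynomials whose coefficients have $Lp^{O(q)}$ bits. A boundary point is a root of a nonzero one, and Cauchy's root bounds apply.

This bound allows a positive slack to be doubly exponentially small, so a linear rate would give only an exponential bound on the time to identification. Theorem 3.6 gives a polynomial one.

**THEOREM 4.2.** *Suppose that P1–P3 hold and that the $F_i$ are polynomials of degree at most $p\ge2$. Suppose their coefficients, $x_0$, and $\Delta_0$ are rational, with total bit length at most $L$. Then, for a suitable $K=O(n\log p+\log L)$, the output of Algorithm 2.1 determines the active set $\{i:s_i^*=0\}$ and the sign of $\phi_*$. The number of LPs and EQPs is $O(m^2(n\log p+\log L)^2)$.*

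*Proof.* By Carathéodory's theorem we may take $\lambda^*$ to have at most $n+1$ positive entries. Restrict $\lambda$ to this support and consider the conditions

$$\|y-x_0\|^2\le\Delta_0^2,\quad F(y)\le te,\quad\lambda\in\Sigma,\quad J(y)^T\lambda=0,\quad\lambda_i^*>0\Rightarrow F_i(y)=t .$$

They are satisfied by $(x_*,\lambda^*,\phi_*)$. By strong convexity on $\mathcal B$, they force $y=x_*$ and $t=\phi_*$. Thus each of $s_1^*,\dots,s_m^*,\phi_*$ is the only point of a set defined with at most $2n+2$ existential quantifiers. Moreover, the gradients of the $F_i$ are bounded by $2^{O(pL)}$ within distance $2\Delta_0$ of $x_0$.

We can therefore choose $\eta=2^{-2^{K_0}}\le1/4$, with $K_0=O(n\log p+\log L)$, so that two properties hold. Each of the numbers above is zero or at least $\eta$ in absolute value, and the gradient bound times $\Delta_0$ is at most $1/\eta$.

Take $K=K_0+2$. The output then satisfies $|F_i(x)-F_i(x_*)|\le\eta^3$ for all $i$. Hence $s_i^*=0$ if and only if $\phi(x)-F_i(x)<\eta/2$. Comparing $\phi(x)$ with $\pm\eta/2$ gives the sign of $\phi_*$. □

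For strictly convex rational quadratics, the initial data are easy to supply. If $H_i$ denotes the Hessian of $F_i$, divide all the functions by $\min_i\det H_i/(\operatorname{tr}H_i)^{n-1}$, which is a lower bound on the eigenvalues. Then let $\kappa$ be the largest trace of a scaled Hessian, and set

$$\text{(4.2)}\qquad x_0=0,\qquad\Delta_0=1+2\max_i\|\nabla F_i(0)\|_1 .$$

If $F_i(0)=\phi(0)$, then $0\ge F_i(x_*)-F_i(0)\ge\nabla F_i(0)^Tx_*+\frac12\|x_*\|^2$, so P3 holds with $R=\infty$. Since $\log\kappa$ is polynomial in the input length, all the LPs have polynomial dimensions.

### 4.3. The complexity of identification.

The problem PosSLP asks whether an integer, computed from $1$ by a given sequence of additions, subtractions, and multiplications, is positive. Allender et al. [3] proved that $\mathrm P^{\mathrm{PosSLP}}$ is the class of discrete problems decidable in polynomial time with unit-cost real arithmetic and rational constants. They also proved that it lies in the counting hierarchy.

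Our upper bounds use the following hypothesis.

**(LP)** Linear programs can be solved by an algorithm with rational constants whose number of arithmetic operations $+,-,\times,/$ and comparisons is polynomial in the dimensions.

This is a positive answer to Smale's ninth problem, whose solution was announced in 2026; see [28] and the work of OpenAI cited there. We keep it as an explicit hypothesis. Nothing proved so far depends on it.

Let ACTIVE be the problem of deciding, for strictly convex rational quadratics $F_1,\dots,F_m$ and a given index, whether that index is active at the minimizer of (1.1).

**THEOREM 4.3.** *PosSLP reduces to ACTIVE in polynomial time, even if all Hessian eigenvalues lie in $[1,3]$. Under (LP), ACTIVE belongs to $\mathrm P^{\mathrm{PosSLP}}$, and so does the problem of deciding whether finitely many solid rational ellipsoids have a common point.*

*Proof.* Algorithm 2.1 needs only rational operations: norms are compared through their squares, and the numbers $2^{-h}$ are obtained by repeated squaring. The upper bounds therefore follow from Theorem 4.2, the initialization (4.2), and [3]. The ellipsoids $\{F_i\le0\}$ meet exactly when $\phi_*\le0$.

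For the reduction, consider a program $a_0=1$, $a_k=a_i\circ a_j$, with $i,j<k\le r$. After appending a subtraction of $1$, the question is whether $a_r\ge0$. Introduce $n=2(r+1)$ variables $y=(p_0,q_0,\dots,p_r,q_r)$, put $\zeta=1/(8n)$, and impose

$$p_0=q_0=\zeta,\qquad q_k=q_iq_j,\qquad p_k=\begin{cases}p_ip_j&\text{if }a_k=a_ia_j,\\ p_iq_j\pm p_jq_i&\text{if }a_k=a_i\pm a_j.\end{cases}$$

Write this system as $y=Z(y)$. By induction, its unique solution $y^*$ has $\|y^*\|_\infty\le\zeta$, $q_k^*>0$, and $p_k^*/q_k^*=a_k$. Each component of $Z$ has a Hessian of norm at most $2$, so the functions

$$F_{l,\pm}(y)=\|y\|^2\pm\tfrac12\big(y_l-Z_l(y)\big)$$

have Hessian eigenvalues in $[1,3]$. They all take the same value at $y^*$.

The rows of $Z'(y^*)$ have $\ell_1$-norm at most $4\zeta\le1/2$. Hence the solution $\mu$ of $2y^*+(I-Z'(y^*))^T\mu=0$ satisfies $\|\mu\|_1\le4n\zeta=1/2$. There are therefore convex weights with $\lambda_{l,+}-\lambda_{l,-}=2\mu_l$. They show that $y^*$ minimizes $\chi=\max_{l,\pm}F_{l,\pm}$.

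Now add the function $F_0(y)=\|y\|^2+p_r$. If $a_r<0$, then $y^*$ remains the minimizer and $F_0$ is inactive. Conversely, if $F_0$ is inactive at the new minimizer, that point is a local minimizer of $\chi$ and so equals $y^*$. Then $p_r^*<0$. Thus $F_0$ is active exactly when $a_r\ge0$. □

Strict convexity can be dropped from the feasibility statement at the price of guessing the orders of magnitude of the multipliers.

**COROLLARY 4.4.** *Under (LP), infeasibility of a system of convex quadratic inequalities with rational coefficients belongs to $\mathrm{NP}^{\mathrm{PosSLP}}$, and hence to the counting hierarchy.*

*Proof.* Let the system be $c_1\le0,\dots,c_l\le0$, with input length $L$. Call a positive number *moderate* if its binary logarithm has absolute value at most $2^{\mathrm{poly}(L)}$. A moderate power of two can be specified, and computed by repeated squaring, in polynomially many steps.

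By the separation bound, a feasible system has a solution with $\|x\|^2\le B$, for a moderate power of two $B$ depending only on $L$. Add the inequality $c_0(x)=\|x\|^2-B\le0$.

Suppose the system is infeasible. Then $\min_x\max_ic_i(x)$ is positive, and it is moderate by the separation bound. Some convex combination of the $c_i$ is everywhere at least this number. The sum $\sum_ic_i$ is bounded below by minus a moderate number. Adding a small multiple of it gives moderate weights $\lambda_i>0$ with $\inf_x\sum_i\lambda_ic_i(x)>0$.

Guess moderate powers of two $\omega_i$, and consider (1.1) for the functions

$$\bar F=\sum_i\omega_ic_i,\qquad\bar F+(l+1)\omega_ic_i\quad(i=0,\dots,l).$$

If $\omega_i\le\lambda_i\le2\omega_i$ for all $i$, then $\sum_i\lambda_ic_i$ is a convex combination of these functions, so $\phi_*>0$. If the system is feasible, then $\phi_*\le0$ for every guess.

The Hessians lie between $\bar H=\nabla^2\bar F\succ0$ and $(l+2)\bar H$. Diagonalize $\bar H$ by symmetric elimination, and rescale the variables by powers of two, also guessed and then checked, so that the pivots lie in $[1,4]$. Now P2 holds with $\kappa=4(l+2)$ and $R=\infty$. The data have bit length $2^{\mathrm{poly}(L)}$. Theorem 4.2 involves only the logarithm of that length, so with (4.2) it finds the sign of $\phi_*$ in polynomially many operations. □

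The best earlier upper bounds that we know for these decision problems come from the first-order theory of the reals and give polynomial space.

## 5. Conclusions and perspectives.

For the maximum of smooth, strongly convex functions, LPs and EQPs give fast convergence from a neighborhood that does not shrink as the problem degenerates. For rational polynomial data they find the exact active set after polynomially many subproblems. Two counting arguments replace the usual regularity conditions. A fixed working set meets at most $m-1$ critical radii, and the rule (2.3) needs only $O(mK)$ revisions.

These results concern exact arithmetic, and the fixed schedule of Algorithm 2.1 was chosen for the proof rather than for computation. They do not settle the behavior of the implementation in [7]. Our bound is quadratic in $K$, whereas that of Newton's method is linear, and we do not know whether the square is necessary. It is also open whether a comparable bound, with LPs of polynomial dimensions, holds for all convex quadratically constrained problems. Such a bound would remove the guess from Corollary 4.4.
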